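# Selecting a Stable Characteristic Set of Reviews: Nearly Tight Bounds for Memoryless Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A characteristic set consists of $k$ reviews whose opinion vector is close to that of the whole corpus. Corpora change, and the set should change little with them. We study *memoryless* selectors, whose output depends only on the current corpus and a fixed random seed. A random sample is very stable, but inaccurate. We determine, up to logarithmic factors in the corpus size, how much stability must be given up to improve on it. With $m$ opinions, the answer is a factor of $\sqrt m$.

On dense random corpora of $n\ge 2k$ reviews, a memoryless selector that changes $o(\sqrt{m/\log n})$ times as much as a random sample cannot reduce its error by any constant fraction. Conversely, we give a selector that changes $\tilde O(\sqrt m)$ times as much, in expectation, for every corpus and every update. For $k\ge m$ its expected error is within polylogarithmic factors of the best worst-case bound for any subset.

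The selector rests on a general theorem. Fractional selections of unit vectors in $\mathbb R^m$ can be rounded with exact marginals, polylogarithmic error in each direction with high probability, and expected Lipschitz constant $\tilde O(\sqrt m)$. This also gives fully dynamic vector balancing in the Komlós setting with polylogarithmic discrepancy and $\tilde O(\sqrt m)$ expected recourse, for update sequences fixed in advance.

## 1. INTRODUCTION

A few well-chosen reviews can stand in for thousands. Lappas, Crovella and Terzi [16] made this precise in the CHARACTERISTIC-REVIEW SELECTION (CRS) problem, which asks for a small subset that matches the proportions of opinions in the corpus. They also raised a precursor problem: reviews keep arriving, so a summary is useful only if it lasts. Their experiments show that the opinion vector of a corpus settles over time.

However, a stable target does not imply a stable summary. An accurate set balances its reviews against one another, so one new review can lead an algorithm to a completely different set. A random sample has no such drawback. If every review receives a permanent random priority and the first $k$ are shown, removing one of $n$ reviews replaces $k/n$ of the displayed ones in expectation. The price is accuracy. With at most $d$ opinions per review, the squared error of a random sample can be of order $d/k$, whereas a balanced set achieves $O(dm/k^2)$.

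In this paper, we ask whether one rule can have both properties. We consider rules that return exactly $k$ reviews and are *memoryless*: the summary is a function of the current corpus and a seed. Anyone can recompute such a summary, and a deleted review leaves no trace in it. The *churn* of a rule is the expected change caused by one update, in units of $k/n$. For corpora of at most $N$ reviews, we prove the following.

- **Below $\sqrt m$, almost nothing can be gained.** On dense random corpora with $n\ge 2k$, churn $\Delta$ removes at most a fraction $O(\Delta\sqrt{\log n/m})$ of the error of a random sample (Theorem 1).
- **Just above $\sqrt m$, almost everything can.** Churn $O(\sqrt m\log^7N)$ suffices for expected error $O(dm\log^6N/k^2)$ on every corpus (Theorem 3). For $k\ge m$, some corpora force error $\Omega(dm/k^2)$ on every subset of at most $k$ reviews.

Our main result, Theorem 2, is the rounding theorem behind the second statement. It applies to arbitrary real vectors and arbitrary selection probabilities. It therefore covers the geometric problem and the personalized targets proposed in [16]. Its consequence for dynamic vector balancing, against an oblivious adversary, is Corollary 2. We work in exact real arithmetic and do not optimize logarithmic factors.

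**Roadmap:** Section 2 discusses earlier work. Section 3 defines the problem and proves the lower bounds. Section 4 describes our algorithms, Section 5 analyzes them, and Section 6 concludes.

## 2. RELATED WORK

**Review Selection:** Lappas et al. [16] proved that CRS with an arbitrary target is NP-hard to approximate, and evaluated greedy, regression and sampling heuristics. Their study of convergence is empirical and concerns the target. Our guarantees concern the selected set.

**Discrepancy and Balanced Sampling:** For a fixed input, the available accuracy is well understood [3, 4, 8], and the Komlós bound is now known to be constant [12]. The Gram–Schmidt walk [5] and the self-balancing walk [2] have subgaussian error. These results are more accurate than ours by logarithmic factors, but they do not compare the outputs on two nearby inputs.

**Stable Algorithms:** Permanent random priorities underlie min-wise hashing [6], and memorylessness is a form of history independence [18]. Coordination of balanced samples has been studied in survey statistics [19]. Sensitivity and Lipschitz bounds are known for many graph problems [15, 20]. Gamarnik et al. [11] prove barriers for stable algorithms on random discrepancy instances through the overlap gap property. Theorem 1 uses a different argument and applies to any constant improvement on random sampling.

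**Dynamic Discrepancy:** The closest work is by Gupta et al. [13]. They maintain signs for unit vectors in $\mathbb R^m$ with $\ell_\infty$ discrepancy $O(\sqrt{\log m})$ and $O(m\log n)$ amortized sign changes per update, even against an adaptive adversary. Akbas and Sra [1] use the same architecture to obtain constant discrepancy. We know of no published bound for general vectors that is sublinear in $m$. Corollary 2 replaces $m$ by $\sqrt m$, at the cost of logarithmic factors and an oblivious adversary.

**Techniques:** Our walk slows down according to the Gaussian isoperimetric function, as do the Krivine diffusions of Eldan and Naor [10]. The link between balancing and ridge regression appears in Harshaw et al. [14]. Our speeds are a regularized robust scatter estimate [17], related to outlier removal [9]. Their existence follows from the contraction argument for Lewis weights [7]. Our contribution is to combine these into a walk whose derivative with respect to the input can be controlled.

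## 3. PROBLEM DEFINITION

### 3.1 Preliminaries

There are $z$ features and $m=2z$ opinions. A review has an identifier and a vector in $\{0,1\}^m$ with at most $d$ ones, where $1\le d\le z$. The opinion vector $\pi(\mathcal S)$ is the mean of the vectors in $\mathcal S$. The *error* of $\mathcal S\subseteq\mathcal R$ is
$$D(\pi(\mathcal S),\pi(\mathcal R))=\|\pi(\mathcal S)-\pi(\mathcal R)\|^2 .$$
Unmarked norms are Euclidean or operator norms. The letter $C$ denotes absolute constants, which may change from line to line.

### 3.2 The STABLE-CRS problem

A *selector* maps a corpus $\mathcal R$ with $k\le|\mathcal R|\le N$, together with a random seed, to a set $\mathcal S(\mathcal R)\subseteq\mathcal R$ of size $k$. It has *churn* $\Delta$ if, whenever $|\mathcal R|>k$ and $R\in\mathcal R$,
$$\mathbb E\,\big|\mathcal S(\mathcal R)\,\triangle\,\mathcal S(\mathcal R\setminus\{R\})\big|\le \Delta\,k/|\mathcal R| .$$
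Both runs use the same seed. The definition covers insertions as well as deletions.

**PROBLEM 1 (STABLE-CRS).** *Given $\Delta$, find a selector with churn $\Delta$ whose expected error is as small as possible.*

The random-priority selector, which we call `Random`, has churn 2. We first record what is impossible even with unlimited churn.

**OBSERVATION 1.** *If $k\ge m$, there is a corpus of $2k$ reviews in which every nonempty set of at most $k$ reviews has error at least $dm/(64k^2)$.*

PROOF. Let $h$ be the largest power of two with $h\le d$, and form $\lfloor z/h\rfloor$ disjoint blocks of $h$ features. For each block, create $h$ reviews whose verdicts are the columns of a Hadamard matrix. This gives between $m/4$ and $m/2$ reviews. Fill the corpus with empty reviews.

For any $\mathcal S$, each $y_i=\mathbf 1[i\in\mathcal S]/|\mathcal S|-1/(2k)$ satisfies $|y_i|\ge1/(2k)$. Subtract each negative coordinate from the corresponding positive one. Orthogonality then shows that the error is at least $(h/2)\sum y_i^2$, where the sum is over the nonempty reviews. □

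In the *dense random corpus*, each of $n$ reviews gives an independent, uniformly random verdict on every feature. The expected error of `Random` on it is $m(1-k/n)/(4k)$.

**THEOREM 1.** *Let $2k\le n\le N$. On the dense random corpus, every selector with churn $\Delta$ has expected error at least*
$$\Big(1-C\Delta\sqrt{\tfrac{\log n}{m}}\Big)\,\frac{m(1-k/n)}{4k}.$$

PROOF. Let $u_i\in\{\pm1\}^z$ be the verdicts of review $R_i$. Put $y_i=\mathbf 1[R_i\in\mathcal S(\mathcal R)]-k/n$ and $r=\sum_iy_iu_i$. The error is $\|r\|^2/(2k^2)$. We compare $\mathbb E\|r\|^2$ with
$$Q=z\sum_iy_i^2=zk(1-k/n)\ge zk/2 .$$

Let $\mathbb E_i$ average over $u_i$ alone, and put $\mu_i=\mathbb E_i[y_iu_i]$ and $a_i=y_iu_i-\mu_i$. Bessel's inequality gives $\|\mu_i\|^2\le\mathbb E_iy_i^2\le1$. Expanding $\|r-\sum_ja_j\|^2\ge0$ gives
$$\mathbb E\|r\|^2\ge\sum_{i,j}\mathbb E\langle y_iu_i+\mu_i,\,a_j\rangle .$$
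The diagonal terms equal $\mathbb E[zy_i^2-\|\mu_i\|^2]$, and they sum to at least $(1-1/z)Q$.

For $i\ne j$, let $c_{ij}=\mathbf 1[R_i\in\mathcal S(\mathcal R)]-\mathbf 1[R_i\in\mathcal S(\mathcal R\setminus\{R_j\})]$. Then $y_i-c_{ij}$ does not depend on $u_j$, while $\mathbb E_ja_j=0$. Hence the $(i,j)$ term equals
$$\mathbb E\langle c_{ij}u_i+\mathbb E_i[c_{ij}u_i],a_j\rangle=\mathbb E\big[c_{ij}\langle u_i,a_j+\mathbb E_ia_j\rangle\big].$$
Its absolute value is at most $2\,\mathbb E\big[|c_{ij}|(|\langle u_i,u_j\rangle|+\sqrt z)\big]$.

Let $t=\sqrt{8z\ln n}$. By the Hoeffding and Cauchy–Schwarz inequalities, values above $t$ contribute at most $\sqrt{2z}/n^2$ to $\mathbb E|\langle u_i,u_j\rangle|$. The churn bound gives $\sum_{i\ne j}\mathbb E|c_{ij}|\le\Delta k$. Therefore
$$\mathbb E\|r\|^2\ge(1-1/z)Q-2(t+\sqrt z)\Delta k-2\sqrt{2z}.$$
Deleting any of the $k$ selected reviews changes the set, so $\Delta\ge1$, and the bound follows. □

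The proof uses the churn bound only on average over the corpus and the deleted review. Our upper bound holds in the worst case over both.

## 4. ALGORITHMS

Suppose that every item $i$ has a vector $v_i\in\mathbb R^m$ with $\|v_i\|\le1$, and write $Vx=\sum_ix_iv_i$. An *input* is a vector $x$ with entries in $[0,1]$, at most $n$ of them nonzero.

**THEOREM 2.** *For all $m\ge1$ and $n\ge2$, there is a randomized map from inputs $x$ to 0/1 vectors $Z(x)$. It depends only on a seed and on the triples $(i,v_i,x_i)$ with $x_i>0$, and it satisfies the following for all inputs $x,x'$.*

*(a) $\mathbb E Z(x)=x$.*

*(b) There is a random vector $G$ with $\mathbb Ee^{\langle u,G\rangle}\le e^{C\|u\|^2\log^6n}$ for all $u\in\mathbb R^m$, such that $\|V(Z(x)-x)-G\|\le1$ with probability at least $1-n^{-2}$.*

*(c) With a common seed, $\mathbb E\|Z(x)-Z(x')\|_1\le C\sqrt m\,\log^7n\;\|x-x'\|_1$.*

In Sections 4.1, 4.2 and 5, let $N$ be the larger of $2n$ and a sufficiently large constant. We define the map for supports of size at most $N$, which covers the segment between any two inputs. Set
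$$\Lambda=\lceil\ln N\rceil,\quad H=4\sqrt\Lambda,\quad \eta=\Lambda^{-3/2},\quad\nu=\eta^2/2,\quad\rho=\Lambda^{-2},\quad\lambda=40\Lambda^5 .$$
We will use repeatedly that $\eta H$, $\rho H^2$ and $H^2/\lambda$ are all $O(1/\Lambda)$.

The map is a random walk, divided into stages of $B=\lceil3\ln\Lambda/\nu\rceil$ steps. Put $K=e^{\nu B}\in[\Lambda^3,2\Lambda^3]$. There are $J=\lceil4\Lambda/\ln K\rceil$ stages and $T=JB$ steps. Thus $4\Lambda\le\nu T\le5\Lambda$ and $T\le10\Lambda^4$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $P=1-2\Phi(-H)$. The *mass* of a value $y\in[0,1]$ is
$$s(y)=\frac{\varphi\big(\Phi^{-1}(\Phi(-H)+Py)\big)-\varphi(H)}{P}.$$
With $s_0=\varphi(H)/P\le e^{-8\Lambda}$, differentiation and concavity give
$$|s'|\le H,\qquad s''=-\frac1{s+s_0},\qquad s\le\tfrac12,\qquad \tfrac12\min(y,1-y)\le s(y)\le H\min(y,1-y).\tag{1}$$

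### 4.1 The `Speeds` algorithm

An item that is unlike the others is expensive to round early, because many items must move to offset it. We therefore give every item a speed in each stage.

Let $\gamma=1-1/\Lambda$. For weights $w\ge0$ and a threshold $\kappa>0$, consider the equations
$$\alpha_i=(1+\ell_i/\kappa)^{-\gamma},\qquad \ell_i=v_i^\top\Big(\lambda I+\sum_jw_j\alpha_jv_jv_j^\top\Big)^{-1}v_i .\tag{2}$$
If every $\ln\alpha_j$ changes by at most $\epsilon$, every $\ell_i$ changes by a factor of at most $e^{\epsilon}$. So (2) defines a $\gamma$-contraction of $\ln\alpha$ in the maximum norm. It has a unique solution, which is continuously differentiable in $w$ by the implicit function theorem.

**Algorithm 1** The `Speeds` algorithm

1. Set $w_{0,i}=s(x_i)$.
2. For $c=0,\dots,J-1$:
   - let $\alpha_c$ solve (2) with weights $w_c$ and threshold $\kappa_c=mK^{c+1}/N$;
   - set $w_{c+1,i}=w_{c,i}K^{-\alpha_{c,i}}$.

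### 4.2 The `Smooth-Walk` algorithm

The seed gives each item independent uniform signs $\sigma_i^0,\dots,\sigma_i^{T-1}$ and a uniform $U_i\in[0,1)$. Fix a smooth odd function $\chi$ with $|\chi|\le\rho$, $|\chi'|\le1$, and $\chi(y)=y$ for $|y|\le\rho/2$.

**Algorithm 2** The `Smooth-Walk` algorithm

1. Run `Speeds` and set $x^0=x$.
2. For $t=0,\dots,T-1$, with $\alpha_i=\alpha_{\lfloor t/B\rfloor,i}$, $s_i=s(x_i^t)$ and $\sigma_i=\sigma_i^t$:
   - $M=\lambda I+\sum_i\alpha_is_iv_iv_i^\top$;
   - $\theta=M^{-1}\sum_i\sqrt{\alpha_i}\,s_i\sigma_iv_i$;
   - $f_i=\chi(\langle\theta,v_i\rangle)$ and $\zeta_i=\sqrt{\alpha_i}\,\sigma_i-\alpha_if_i$;
   - $x_i^{t+1}=x_i^t+\eta s_i\zeta_i$.
3. Return $Z_i=\mathbf 1[U_i<x_i^T]$.

Each of the $O(\log^4n)$ steps adds independent noise and offsets it by one ridge regression. Since $|\zeta_i|\le2$, (1) shows that fractional coordinates stay in $(0,1)$. Integral coordinates never move.

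The choice of $s$ is what makes the walk stable. A perturbation $\delta$ of the state satisfies $\|\delta\|_1^2\le(\sum s_i)(\sum\delta_i^2/s_i)$. Because $ss''\approx-1$, the first factor shrinks at rate about $\nu$ and the second grows at no more than the same rate. A constant-factor mismatch between the two rates would cost a power of $N$.

### 4.3 The `Stable-Select` algorithm

Given a corpus $\mathcal R$, put $v_i=(R_i,\sqrt d)/\sqrt{2d}\in\mathbb R^{m+1}$ and $x_i=k/|\mathcal R|$. Apply Theorem 2, with the maximum corpus size $N$ as the support bound. List the reviews with $Z_i=1$ first and the others after them, ordering each group by independent permanent random priorities. Return the first $k$.

**THEOREM 3.** *On corpora of at most $N$ reviews, each with at most $d$ opinions, `Stable-Select` has churn $O(\sqrt m\log^7N)$ and expected error $O(dm\log^6N/k^2)$.*

PROOF. Let $\xi=V(Z-x)$. The output differs from $Z$ in $\sqrt2\,|\xi_{m+1}|$ reviews, each of norm at most $\sqrt d$. Hence $k\|\pi(\mathcal S)-\pi(\mathcal R)\|\le2\sqrt{2d}\,\|\xi\|$. Part (b) gives $\mathbb E\|G\|^2\le Cm\log^6N$. The exceptional event contributes at most $2d/N^2$ to the expected error.

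Deleting a review $R$ changes $x$ by $2k/|\mathcal R|$ in $\ell_1$. Change $Z$ into the new vector one entry at a time. Each change causes at most one swap among the first $k$, and (c) bounds the expected number of changes. Then remove $R$ from the list. This causes a swap only if $R$ has one of the first $k$ priorities, which has probability $k/|\mathcal R|$. □

**COROLLARY 1.** *Let $2k\le n\le N$, $k\ge Cm\log^6N$ and $\Delta\ge3$. On the dense random corpus, the largest fraction of the error of `Random` that churn $\Delta$ can remove is $\min(1,\Delta/\sqrt m)$, up to factors polylogarithmic in $N$.*

PROOF. Theorem 1 is the upper bound. In this range, `Stable-Select` removes at least half of the error. Let $\Delta^*$ be its churn bound. Let the seed choose `Stable-Select` with probability $\min(1,(\Delta-2)/\Delta^*)$, and `Random` otherwise. □

The proof of Theorem 3 applies to any rounding that satisfies (b). Taking $n=2k$ and $k=\Theta(m\log^6m)$ in Theorem 1 therefore shows that the factor in (c) cannot be $o(\sqrt{m/\log m})$.

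**COROLLARY 2.** *Let vectors of norm at most 1 in $\mathbb R^m$ be inserted and deleted in a sequence fixed in advance, with at most $n$ present at once. One can maintain signs so that every update changes $O(\sqrt m\log^7n)$ signs in expectation. At each time, with probability at least $1-2n^{-2}$, the signed sum has $\ell_\infty$ norm $O(\log^3n\sqrt{\log(mn)})$.*

PROOF. Set $x_i=1/2$ for the vectors present and use the signs $2Z_i-1$. Apply (c) to each update, and (b) with a union bound over the coordinates. □

## 5. ANALYSIS

We now prove Theorem 2. A superscript $t$ marks the quantities used in step $t$, and is dropped when the step is clear. We write $s_i'=s'(x_i^t)$, and $\mathbb E_t$ for expectation given the steps before $t$. The *forecast*
$$F_i^t=\exp\Big(-\nu\sum_{t'<t}\alpha_i^{t'}\Big)$$
is deterministic, and $w_{c,i}=s(x_i)F_i^{cB}$.

### 5.1 Stability of the speeds

**LEMMA 1.** *Let $M=\lambda I+\sum\omega_iv_iv_i^\top$ with $\omega_i\ge0$. Put $\tilde v_i=M^{-1/2}v_i$ and $\ell_i=\|\tilde v_i\|^2$. Then $\ell_i\le1/\lambda$ and $\sum\omega_i\ell_i\le m$. For symmetric $X$ and real $g_i$,*
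$$\sum_i\omega_i\|X\tilde v_i\|^2\le\|X\|_F^2,\qquad\Big\|\sum_i\omega_ig_i\tilde v_i\tilde v_i^\top\Big\|_F^2\le\sum_i\omega_i\ell_ig_i^2 .$$

PROOF. The first three claims follow from $M\succeq\lambda I$ and $\sum\omega_i\tilde v_i\tilde v_i^\top\preceq I$. For the last, let $X$ be the matrix on its left side. Then $\|X\|_F^2\le\sum\omega_i|g_i|\sqrt{\ell_i}\,\|X\tilde v_i\|$. Apply Cauchy–Schwarz and the third claim. □

Dots denote derivatives, and $\|g\|_w^2=\sum w_ig_i^2$.

**LEMMA 2.** *Let $\alpha$ solve (2) with $\kappa\ge1/N$.*

*(a) $\alpha_i\ell_i\le3\kappa$ and $1-\alpha_i\le\alpha_i\ell_i/\kappa$.*

*(b) Suppose $\dot w_i=w_ig_i+\xi\,\mathbf 1[i=j]$, and let $\beta_i=\dot\alpha_i/\alpha_i$. Then $(\sum w_i\alpha_i\beta_i^2)^{1/2}$ and $\max_i|\beta_i|$ are both at most $2\Lambda(\|g\|_w+\sqrt\kappa\,|\xi|)$.*

PROOF. (a) Let $u=\ell_i/\kappa\le N$. Then $\alpha_iu\le(1+u)^{1/\Lambda}\le3$ and $\alpha_i(1+u)\ge1$.

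(b) Use Lemma 1 with $\omega_i=w_i\alpha_i$, and put
$$X=M^{-1/2}\dot MM^{-1/2}=\sum_i\omega_i(g_i+\beta_i)\tilde v_i\tilde v_i^\top+\xi\alpha_j\tilde v_j\tilde v_j^\top .$$
Differentiating (2) gives $\beta_i=\gamma\,\tilde v_i^\top X\tilde v_i/(\kappa+\ell_i)$. Hence
$$\sqrt{\ell_i}\,|\beta_i|\le\gamma\|X\tilde v_i\|,\qquad|\beta_i|\le\frac{\|X\tilde v_i\|}{2\sqrt\kappa}.$$
The first inequality, Lemma 1 and part (a) give
$$\|X\|_F\le\gamma\|X\|_F+\sqrt{3\kappa}\,\|g\|_w+3\kappa|\xi| .$$
The second inequality and Lemma 1 bound both quantities in (b) by $\|X\|_F/(2\sqrt\kappa)$. Since $1-\gamma=1/\Lambda$, the claim follows. □

**LEMMA 3.** *The output of `Speeds` satisfies:*

*(a) $\sum_is(x_i)F_i^T\le5\Lambda Ne^{-\nu T}$.*

*(b) If step $t$ is in stage $c$, then $e^{\nu(T-t)}F_i^T/F_i^t\le2(1+K/\kappa_c)$.*

*(c) Let $\beta_{c,i}=\partial\ln\alpha_{c,i}/\partial x_j$. Then $(\sum_iw_{c,i}\alpha_{c,i}\beta_{c,i}^2)^{1/2}$ and $\max_i|\beta_{c,i}|$ are at most $4\Lambda H\sqrt{\kappa_c}$.*

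PROOF. (a) Let $W_c=\sum_iw_{c,i}$. By convexity, $K^{-\alpha}\le1/K+1-\alpha$. Lemmas 1 and 2(a) then give
$$W_{c+1}\le W_c/K+m/\kappa_c=W_c/K+NK^{-c-1}.$$
As $W_0\le N$, we get $W_J\le(J+1)NK^{-J}$.

(b) The left side is $\exp\big(\nu\sum_{t'\ge t}(1-\alpha_i^{t'})\big)$. In stages with threshold at least 1 we have $1-\alpha_i\le1/\lambda$, so together they contribute a factor of at most 2. Each other stage contributes at most $K$. If there are $r\ge1$ such stages from $c$ onward, then $\kappa_cK^{r-1}<1$, so $K^r<K/\kappa_c$.

(c) We have $\dot w_{c,i}=w_{c,i}g_{c,i}+\xi_c\mathbf 1[i=j]$, where $|\xi_c|\le H$ and $g_{c,i}=-\ln K\sum_{c'<c}\alpha_{c',i}\beta_{c',i}$. We show by induction that $\|g_c\|_{w_c}\le H\sqrt{\kappa_c}$, which gives (c) by Lemma 2(b). We have $g_0=0$. Since the weights decrease and $\alpha_{c,i}\le1$,
$$\|g_{c+1}\|_{w_{c+1}}\le(1+4\Lambda\ln K)H\sqrt{\kappa_c}\le H\sqrt{K\kappa_c}=H\sqrt{\kappa_{c+1}}.\qquad\square$$

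### 5.2 Masses and leverages along the walk

Put $b_i=1+\eta s_i'\zeta_i$. Taylor's theorem and (1) give, for some $y$ between $x_i^t$ and $x_i^{t+1}$,
$$s_i^{t+1}=s_i(b_i-r_i),\qquad r_i=\frac{\nu\zeta_i^2s_i}{s(y)+s_0}=\nu\alpha_i\big(1+O(1/\Lambda)\big)\frac{s_i}{s_i+s_0}.\tag{3}$$
Here we used $|s(y)-s_i|\le2\eta Hs_i$ and $\zeta_i^2=\alpha_i(1+O(\rho))$. In particular, $b_i-r_i=1+O(1/\Lambda)$.

The vector $\zeta$ is an odd function of the signs of step $t$. Hence $\mathbb E_t\zeta_i=0$ and $\mathbb E_tb_i=1$.

Fix an item $j$. The product $L_t=\prod_{t'<t}b_j^{t'}$ is a positive martingale with mean 1. Let $\tilde{\mathbb E}$ be expectation under the measure with density $L_T$. Under this measure, the signs of step $t$ have conditional density $b_j\le2$. Since $|\zeta_i\zeta_j-\sqrt{\alpha_i\alpha_j}\,\sigma_i\sigma_j|\le3\rho$,
$$|\tilde{\mathbb E}_t\zeta_i|=\eta|s_j'|\,|\mathbb E_t\zeta_i\zeta_j|\le\eta H(3\rho+\mathbf 1[i=j]).\tag{4}$$

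**LEMMA 4.** *For $t\le t'$, we have $\mathbb E_ts_i^{t'}\le C(s_i^tF_i^{t'}/F_i^t+\Lambda s_0)$. If $i\ne j$, the same holds for $\tilde{\mathbb E}_t$.*

PROOF. In both cases the conditional mean of $b_i$ is at most $1+3\eta^2H^2\rho\le1+C\nu/\Lambda$. By (3) and $s_i^2/(s_i+s_0)\ge s_i-s_0$, the conditional mean of $s_i^{t+1}$ is at most
$$s_i\,e^{-\nu\alpha_i+C\nu/\Lambda}+\nu s_0 .$$
Iterate this bound, using $\nu T\le5\Lambda$. □

Let $\ell_i^t=v_i^\top(M^t)^{-1}v_i$ be the leverage of item $i$ in step $t$.

**LEMMA 5.** *If step $t$ is in stage $c$, then $\tilde{\mathbb E}[\alpha_j^t\ell_j^t]\le C\min(1,K\kappa_c)$.*

PROOF. The bound 1 follows from Lemma 1. For $u\le t$, define
$$q_i^u=\alpha_i^tF_i^t/F_i^u\le1,\qquad\hat M^u=\lambda I+\sum_iq_i^us_i^uv_iv_i^\top .$$
Then $\hat M^t=M^t$. Also, $K\hat M^0$ dominates the matrix in (2) for stage $c$. By Lemma 2(a), it suffices to show that $\tilde{\mathbb E}(\hat M^t)^{-1}\preceq C(\hat M^0)^{-1}$.

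Consider a step $u<t$. By (3),
$$q_i^{u+1}s_i^{u+1}=q_is_i\,e^{\nu\alpha_i}(b_i-r_i)\ge q_is_i(1+\eta s_i'\zeta_i-C\nu/\Lambda).$$
Put $\tilde v_i=(\hat M^u)^{-1/2}v_i$ and $Y=\eta\sum_iq_is_is_i'\zeta_i\tilde v_i\tilde v_i^\top$. Then $\|Y\|\le2\eta H$ and
$$(\hat M^u)^{-1/2}\hat M^{u+1}(\hat M^u)^{-1/2}\succeq(1-C\nu/\Lambda)I+Y .$$

By (4), $\|\tilde{\mathbb E}_uY\|\le\eta^2H^2(3\rho+1/\lambda)\le C\nu/\Lambda$. Split $Y=Y_1+Y_2$ according to the two terms of $\zeta_i$. Independence of the signs gives $\mathbb E_uY_1^2\preceq(\eta^2H^2/\lambda)I$, while $\|Y_2\|\le\eta H\rho$. Thus
$$\tilde{\mathbb E}_uY^2\preceq2\,\mathbb E_uY^2\preceq(C\nu/\Lambda)I .$$
For symmetric $X$ with $\|X\|\le1/2$ we have $(I+X)^{-1}\preceq I-X+2X^2$. It follows that $\tilde{\mathbb E}_u(\hat M^{u+1})^{-1}\preceq(1+C\nu/\Lambda)(\hat M^u)^{-1}$. Iterating completes the proof. □

### 5.3 Accuracy

PROOF OF THEOREM 2(a) AND (b). The walk is a martingale and the final rounding is unbiased, which gives (a).

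For any $u\in\mathbb R^m$, the quantity $\langle u,\theta\rangle$ is a linear combination of independent signs. Its squared coefficients sum to at most $u^\top M^{-1}u\le\|u\|^2/\lambda$. Therefore $G=\eta\lambda\sum_t\theta^t$ satisfies
$$\mathbb Ee^{\langle u,G\rangle}\le e^{\nu T\lambda\|u\|^2}\le e^{200\Lambda^6\|u\|^2}.$$
For the same reason, $|\langle\theta,v_i\rangle|>\rho/2$ has probability at most $2e^{-\lambda\rho^2/8}=2e^{-5\Lambda}$. So, except with probability $N^{-3}$, we have $f_i=\langle\theta,v_i\rangle$ for all items and steps. In that case
$$V(x^{t+1}-x^t)=\eta\big(M\theta-(M-\lambda I)\theta\big)=\eta\lambda\theta ,$$
and so $V(x^T-x)=G$. Finally, (1) and Lemmas 3(a) and 4 give
$$\mathbb E\|Z-x^T\|_1\le4\,\mathbb E\sum_is_i^T\le C\Lambda N^{-3}.$$
Markov's inequality completes the proof of (b). □

### 5.4 Propagation of a perturbation

Assume $0<x_j<1$. For a vector $\delta$ supported on the fractional coordinates, let $\|\delta\|_{(t)}^2=\sum_i\delta_i^2/s_i^t$. We use three derivatives of step $t$, all with the signs fixed.

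- $A^t$ is the Jacobian of $x^t\mapsto x^{t+1}$, with the speeds fixed.
- $o^t=A^te_j-b_j^te_j$ is the effect of coordinate $j$ through the regression.
- $p^t$ is the derivative of $x^{t+1}$ when $x^t$ is fixed and $\dot\alpha_i=\alpha_i\beta_i$. Here $\beta_i=\beta_{c,i}$ is from Lemma 3(c), for the stage $c$ containing $t$.

**LEMMA 6.** *If $\delta$ is determined before step $t$, then*

*(a) $\mathbb E_t\|A^t\delta\|_{(t+1)}^2\le e^{\nu+C\nu/\Lambda}\|\delta\|_{(t)}^2$;*

*(b) $\mathbb E_t\|o^t\|_{(t+1)}^2\le C\eta^2H^2\alpha_j^t\ell_j^t$;*

*(c) $\mathbb E_t\|p^t\|_{(t+1)}^2\le C\eta^2\sum_i\alpha_i^ts_i^t\beta_i^2$.*

PROOF. For any variation of the state and the speeds, let $h_i$ be the derivative of $\sqrt{\alpha_i}\,s_i$. Then $M\dot\theta=\sum h_i\sigma_iv_i-\dot M\theta$. We also have $\mathbb E_t\theta\theta^\top\preceq M^{-1}$ and $|\dot f_i|\le|\langle\dot\theta,v_i\rangle|$. Hence
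$$\mathcal E:=\mathbb E_t\sum_i\alpha_is_i\dot f_i^2\le\mathbb E_t\,\dot\theta^\top M\dot\theta\le2\sum_ih_i^2\ell_i^t+2\|M^{-1/2}\dot MM^{-1/2}\|_F^2 .\tag{5}$$
Moreover, $\dot f_i$ is odd in the signs, so $\mathbb E_t\dot f_i=0$.

(a) Here $\dot s_i=s_i'\delta_i$. By (5) and Lemma 1, $\mathcal E\le4H^2\|\delta\|_{(t)}^2/\lambda$. Since $(A^t\delta)_i=b_i\delta_i-\eta\alpha_is_i\dot f_i$, equation (3) gives
$$\frac{(A^t\delta)_i^2}{s_i^{t+1}}=\frac{b_i}{b_i-r_i}\Big(b_i\frac{\delta_i^2}{s_i}-2\eta\alpha_i\delta_i\dot f_i\Big)+\frac{\eta^2\alpha_i^2s_i\dot f_i^2}{b_i-r_i}.$$
The factor $b_i/(b_i-r_i)$ lies in $[1,\,1+\nu+C\nu/\Lambda]$. As $b_i>0$ and $\mathbb E_tb_i=1$, the first term has mean at most $(1+\nu+C\nu/\Lambda)\delta_i^2/s_i$. As $\mathbb E_t\dot f_i=0$, the cross term has mean at most
$$4\eta\nu\,\mathbb E_t[\alpha_i|\delta_i\dot f_i|]\le2\eta\nu\big(\delta_i^2/s_i+\mathbb E_t[\alpha_is_i\dot f_i^2]\big).$$
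The last term is at most $4\nu\alpha_is_i\dot f_i^2$. Summing over $i$ gives at most $(1+\nu+C\nu/\Lambda)\|\delta\|_{(t)}^2+C\nu\mathcal E$, which proves (a).

(b) For $\delta=e_j$, the matrix $\dot M=\alpha_js_j'v_jv_j^\top$ has rank at most one, and (5) gives $\mathcal E\le4H^2\alpha_j\ell_j^t$. Now use $o_i^t=-\eta\alpha_is_i\dot f_i$ and $s_i^{t+1}\ge s_i/2$.

(c) Here
$$p_i^t=\eta s_i\big(\tfrac12\sqrt{\alpha_i}\,\beta_i\sigma_i-\alpha_i\beta_if_i-\alpha_i\dot f_i\big).$$
By (5) and Lemma 1, $\mathcal E\le C\sum\alpha_is_i\beta_i^2$. So each of the three terms satisfies the claimed bound. □

PROOF OF THEOREM 2(c). Let $\delta^t=\partial x^t/\partial x_j$, including the dependence of the speeds on $x_j$. Then $\delta^0=e_j$ and $\delta^{t+1}=A^t\delta^t+p^t$. With $\Pi_t=A^{T-1}\cdots A^{t+1}$, induction gives
$$\delta^T=L_Te_j+\sum_{t<T}\Pi_t(L_to^t+p^t).\tag{6}$$
The first term has expected $\ell_1$ norm 1.

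Fix a step $t$ in stage $c$, and put $\Omega_t=e^{\nu(T-t)}\,\mathbb E_t\sum_is_i^T$. Let $y$ be $o^t$ or $p^t$. Cauchy–Schwarz and repeated use of Lemma 6(a) give
$$\mathbb E_t\|\Pi_ty\|_1\le\Big(\mathbb E_t\sum_is_i^T\Big)^{1/2}\Big(\mathbb E_t\|\Pi_ty\|_{(T)}^2\Big)^{1/2}\le C\Big(\Omega_t\,\mathbb E_t\|y\|_{(t+1)}^2\Big)^{1/2}.\tag{7}$$

By Lemma 4,
$$\Omega_t\le Ce^{\nu(T-t)}\Big(\sum_is_i^tF_i^T/F_i^t+N\Lambda s_0\Big).$$
Take expectations, applying Lemma 4 from time 0 and then Lemma 3(a). Under $\tilde{\mathbb E}$, bound the term $i=j$ by Lemma 3(b) instead. Since $s_0\le e^{-\nu T}$ and $Ne^{-\nu t}\le mK/\kappa_c$, we obtain
$$\mathbb E\,\Omega_t\le C\Lambda mK/\kappa_c,\qquad\tilde{\mathbb E}\,\Omega_t\le C(1+\Lambda mK/\kappa_c).\tag{8}$$

For the terms $o^t$, combine (7), (8) and Lemmas 5 and 6(b):
$$\mathbb E\big[L_t\|\Pi_to^t\|_1\big]=\tilde{\mathbb E}\big[\mathbb E_t\|\Pi_to^t\|_1\big]\le C\eta H\big(\tilde{\mathbb E}\,\Omega_t\cdot\tilde{\mathbb E}[\alpha_j^t\ell_j^t]\big)^{1/2}\le C\eta HK\sqrt{\Lambda m}.$$

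For the terms $p^t$, Lemma 4 gives $\mathbb Es_i^t\le C(w_{c,i}+\Lambda s_0)$, and $N\Lambda s_0\le1$. Lemmas 3(c) and 6(c) therefore give $\mathbb E\|p^t\|_{(t+1)}^2\le C\eta^2\Lambda^2H^2\kappa_c$. By (7) and (8),
$$\mathbb E\|\Pi_tp^t\|_1\le C\eta H\Lambda\sqrt{\Lambda mK}\le C\eta HK\sqrt{\Lambda m}.$$

Summing over the steps in (6), we conclude that
$$\mathbb E\|\delta^T\|_1\le1+CT\eta HK\sqrt{\Lambda m}\le C\sqrt m\,\Lambda^7 .$$

Now take two inputs $x$ and $x'$. For a fixed seed, the map $x\mapsto x^T$ is continuously differentiable. In the interior of the segment from $x$ to $x'$, every coordinate that varies is fractional. Integrating the last bound along the segment gives
$$\mathbb E\|x^T-x'^T\|_1\le C\sqrt m\,\Lambda^7\|x-x'\|_1 .$$
The two runs share the thresholds $U_i$, so the left side equals $\mathbb E\|Z(x)-Z(x')\|_1$. □

## 6. CONCLUSIONS

For memoryless selection, accuracy and stability are governed by the factor $\sqrt m$, up to logarithms. With much less churn, a selector is essentially no better than a random sample on dense random corpora. With slightly more, and for $k\ge m$, it nearly attains the best worst-case error of any subset.

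The lower bound does not apply to selectors that remember earlier summaries, and it does not determine the threshold for very sparse reviews. The upper bound assumes that updates are independent of the seed. Its logarithmic factors are too large to give a useful guarantee for summaries of 5 to 20 reviews, and reducing them is the natural next step.
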